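# Worst-Case Settling Time of Set-Point Tracking for Nonlinear State Constrained Pure-Feedback Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how short the deadline of finite-time tracking can be made for $n$th-order pure-feedback systems under full-state constraints. The plant is known, its first derivatives are bounded by a sufficiently large fixed constant, and its gains are bounded away from zero. The reference is constant, and the task is assumed solvable in some finite time. Let the constraints and the accuracy be relaxed by $\delta$, and let the disturbances in the first $n-2$ channels be at most $\delta^{1/(n-2)}$. Then the optimal settling time has exact worst-case order $\delta^{-1}$ for $n=2$, $\delta^{-1}\ln(1/\delta)$ for $n=3$, and $\delta^{-(n-2)}$ for $n\ge4$. For larger bounded disturbances it is $O(\delta^{-(n-1)})$. Finally, two examples are constructed. For $n\ge5$, a fixed $C^\infty$ plant can have an exponent arbitrarily close to $n-3$. For undisturbed plants with unit gains and margin $1/4$, the worst case lies between $2^{cn^2}$ and $2^{Cn^2\ln n}$ for large $n$.

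## 1. Introduction

Tracking with a preassigned accuracy and deadline has been studied intensively. [1] obtained prescribed performance for unknown pure-feedback systems, and [2] assigned both the settling time and the accuracy under nonvanishing disturbances. To handle constraints, [3] developed barrier Lyapunov functions and [4] introduced their integral form. Wu, Wang and Ma [5] combined integral barriers with a performance function that reaches its final value at a chosen time $T_0$. Their design is subject to a feasibility check, and they do not determine how large $T_0$ may have to be.

For chains of integrators with full state constraints, [6] studied time-optimal control. For general dynamical systems, [7] bounded chain recurrence times by covering numbers. Long transients also arise from computation: [8] embedded Turing machines in smooth dynamics, and [9], [10] related robustness to polynomial space. These results do not give the settling time of the pure-feedback class. A direct covering argument gives $O(\delta^{-n})$ at margin $\delta$, and we know of no earlier sharp bound.

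In this paper, we ask what deadline could be promised by a design that handles every feasible problem. The plant has bounded first derivatives and gains bounded away from zero, and the reference is constant. The main contributions are as follows.

(1) For known plants whose first $n-2$ disturbances are at most $\delta^{1/(n-2)}$, the worst-case settling time has the exact order

$$
\mathcal T_n(\delta)=\begin{cases}\delta^{-1},&n=2,\\ \delta^{-1}\ln(1/\delta),&n=3,\\ \delta^{-(n-2)},&n\ge4,\end{cases}
$$

provided the derivative bound exceeds an absolute constant (Theorems 1 and 2). The lower bound holds for every causal controller, even with unbounded input. Linear plants need only $O(\delta^{-1})$.

(2) For $n\ge5$, bounds on higher derivatives can lower the exponent by at most one (Theorem 3).

(3) For undisturbed plants with unit gains and margin $1/4$, the logarithm of the worst-case settling time is $n^{2+o(1)}$ (Theorem 4).

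Section 2 formulates the problem. Section 3 designs the controller behind the upper bound, and Section 4 proves the matching lower bounds. Section 5 gives the two examples, and Section 6 concludes.

## 2. Problem Statement and Preliminaries

Consider the pure-feedback system of order $n\ge2$

$$
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1, \tag{1}
$$

where $\bar x_i=(x_1,\dots,x_i)$ and $d_i$ is measurable with $|d_i|\le D_i$. The state constraints are $|x_i|\le k_i$, and the required accuracy is $\mu>0$.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, $B(p,r)$ for closed Euclidean balls, and $\mathbf e_i$ for unit vectors. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

**Assumption 1.** Each $f_i$ is smooth on $\mathbb R^{i+1}$, with $|f_i(0)|\le L$, $|\partial f_i/\partial x_j|\le L$ and $\partial f_i/\partial x_{i+1}\ge1/L$.

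**Assumption 2.** The reference $y_d$ is constant, and $k_i,D_i\in[0,1]$.

The plant has *unit gains* if $\partial f_i/\partial x_{i+1}\equiv1$ for all $i$. A *controller* assigns a locally integrable input to each disturbance, so that $u|_{[0,t]}$ depends only on $d|_{[0,t]}$. It has *margin* $\delta$ and *deadline* $T$ if, for every disturbance,

$$
|x_i(t)|\le k_i+\delta\quad(t\ge0,\ 1\le i\le n),\qquad |y(t)-y_d|\le\mu+\delta\quad(t\ge T).
$$

For a given initial state, let $T(\delta)$ be the infimum of these deadlines. The problem is *feasible* if $T(0)<\infty$.

**Remark 1.** A controller may know the plant and the present disturbance. Lower bounds therefore apply to all adaptive, fuzzy or switching feedback laws. In particular, any design meeting the specification of [5] with final accuracy $\mu$ has $T_0\ge T(\delta)$. The upper bounds are benchmarks for known plants. Some restriction on the reference is needed, since a general reference can be untrackable until an arbitrarily late time.

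The first lemma is standard backstepping.

**Lemma 1.** There are $C_0\ge1$ and a row vector $K$, depending only on $n,L$, with the following property. If $\hat x$ solves (1) with input $\hat u$, and $x$ solves (1) with the same disturbance and $u=\hat u-K(x-\hat x)$, then

$$|x(t)-\hat x(t)|\le C_0e^{-t}|x(0)-\hat x(0)|.$$

*Proof.* Put $e_i=x_i-\hat x_i$ and $e_{n+1}=u-\hat u$. The mean value theorem gives $\dot e_i=\sum_{j\le i}a_{ij}(t)e_j+g_i(t)e_{i+1}$, with $|a_{ij}|\le L$ and $1/L\le g_i\le L$. Set $z_1=e_1$ and $z_{i+1}=e_{i+1}+K_iz_i$, and choose $u$ so that $z_{n+1}=0$. By induction,

$$\dot z_i=-g_iK_iz_i+g_iz_{i+1}+\sum_{j\le i}b_{ij}(t)z_j,$$

where $b_{ij}$ is bounded in terms of $L,K_1,\dots,K_{i-1}$. Using $|b_{ij}z_iz_j|\le z_j^2+b_{ij}^2z_i^2$, choose $K_1,\dots,K_n$ successively so large that $\frac d{dt}\|z\|^2\le-2\|z\|^2$. ∎

The next lemma is used only in Example 2. Its determinant argument comes from the theory of total positivity [11].

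**Lemma 2.** Suppose that the gains are unit and $d=0$. For every trajectory $\hat x$ and every $x(0)$, some input gives $x(t)=\hat x(t)$ for $t\ge1$ and $|x-\hat x|\le(nL)^{Cn}|x(0)-\hat x(0)|$ throughout.

*Proof.* First consider $\dot e=H(t)e+\mathbf e_nv$, where $H$ has entries bounded by $L$, ones on the superdiagonal, and zeros above it. Let $\tau=(nL)^{-C}$. On $[0,\tau]$, the fundamental matrix is so close to $I$ that it factors as $X=YZ$, with $Y$ lower triangular, $Z$ unit upper triangular, and $|Y_{ii}-1|\le n^{-3}$.

Compare the strictly upper triangular parts in $Y^{-1}HY=Y^{-1}\dot Y+\dot ZZ^{-1}$. The only nonzero entries of $\dot ZZ^{-1}$ are the superdiagonal weights $g_i=Y_{i+1,i+1}/Y_{ii}$. Hence the entries of $Y_{nn}X^{-1}\mathbf e_n=Z^{-1}\mathbf e_n$ are, up to sign,

$$u_k(t)=\int_{t>s_1>\dots>s_k>0}g_{n-1}(s_1)\cdots g_{n-k}(s_k)\,ds,\qquad 0\le k<n.$$

For increasing indices $k_j$ and increasing times $t_i$, subtract consecutive rows in $\det[u_{k_j}(t_i)]$. This gives an integral, over interlacing times, of a product of weights and a determinant of the same kind with lower indices. By induction, the determinant is an integral of a product of $\sum k_j\le n^2$ weights, over a region independent of the weights. It is therefore within an absolute factor of its value for $u_k=t^k/k!$.

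By the integral Cauchy–Binet formula, the same comparison holds for each principal minor of

$$\mathcal G=\int_0^\tau X^{-1}\mathbf e_n\mathbf e_n^TX^{-T}dt,$$

and hence for the diagonal entries of $\mathcal G^{-1}$. The inverse Hilbert matrix has norm at most $C^n$, so $\|\mathcal G^{-1}\|\le(n/\tau)^{Cn}$. The input $v=-\mathbf e_n^TX^{-T}\mathcal G^{-1}e(0)$ gives $e(\tau)=0$ with the asserted bound.

For the nonlinear plant, associate with a continuous function $e$ the matrix $H=\int_0^1\partial_xf(\hat x+se)\,ds$ and the trajectory just constructed. This map is continuous, and its range is bounded and equi-Lipschitz. Schauder's theorem gives a fixed point. Apply $u=\hat u+v$ until $\tau$ and $u=\hat u$ afterwards. ∎

## 3. Controller Design

In this section, an arbitrarily slow feasible controller is turned into a fast one. The plant follows a simulated guide, as in [12], and changes guides when a large shortcut appears. Here $C$ may depend on $n,L$.

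Fix $0<\delta\le1/2$ and put

$$\eta=\frac{\delta}{3C_0},\qquad \tau_0=2+\ln(3C_0),\qquad \Lambda=nL.$$

Cover $[-1,1]^{n-1}$ by closed grid cubes of side $\eta$, called cells. A state meets a cell if its first $n-1$ coordinates lie in that cell.

**Step 1: Weights.** For $p\in\mathbb R^{n-1}$ and a cell $Q$, define

$$\sigma(p)=\max_{i\le n-2}\big(|f_i(\bar p_{i+1})|-D_i\big)_+,\qquad \omega(Q)=\frac{\eta}{\eta+\min_Q\sigma},$$

with $\sigma=0$ if $n=2$. The function $\sigma$ is $\Lambda$-Lipschitz and measures the speed that no disturbance can cancel.

We claim that, in any unit time interval, a trajectory in $[-1,1]^n$ meets cells of total weight at least $\omega_0=1/(1+3\Lambda)$.

Let $s$ be the initial value of $\sigma$, and put $r=s/(2\Lambda)$. Suppose $s>0$. While $\bar x_{n-1}$ is within distance $r$ of its initial value, one coordinate moves in a fixed direction at speed at least $s/2$. So distance $r$ is reached within unit time. In all cases, the trajectory meets at least $\max(1,r/\eta)$ cells with $\min_Q\sigma\le3s/2$. Their total weight is at least $\max(\eta,r)/(\eta+3\Lambda r)\ge\omega_0$, as claimed.

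**Step 2: Total weight.** Let $P(s)=\prod_{i=1}^{n-2}(D_i+s)$. The triangular map $p\mapsto(p_1,f_1,\dots,f_{n-2})$ is injective, with Jacobian determinant at least $L^{-(n-2)}$. In the last $n-2$ new coordinates, $\{\sigma\le s\}$ is a box of volume $2^{n-2}P(s)$. Therefore

$$
\sum_Q\omega(Q)\le\frac{C}{\eta^{n-2}}\int_{[-2,2]^{n-1}}\frac{dp}{\eta+\sigma(p)}
\le\frac{C}{\eta^{n-2}}\left(\frac{P(0)}\eta+\int_0^C\frac{P'(s)}{\eta+s}\,ds\right). \tag{2}
$$

Since $P'(s)\le P'(0)+Cs$ on this range, the last integral is at most $C(1+P'(0)\ln(1/\eta))$.

**Step 3: Ranks.** Let $V(p)$ be the value of $T(0)$ for the initial state $p\in\mathbb R^n$. Let $V(Q)$ be its infimum over states meeting $Q$. Whenever $V(Q)<\infty$, choose a state $p_Q$ meeting $Q$ and a controller from $p_Q$ with margin $0$ and deadline $V(Q)+1$. Define the rank

$$R(Q)=\sum_{Q':\,V(Q')<V(Q)}\omega(Q').$$

**Step 4: Switching law.** The controller works in stages. Each stage is attached to a cell $Q$ with $V(Q)<\infty$, and starts with $\bar x_{n-1}$ within $\eta$ of $Q$ and $|x_n|\le k_n+\delta$. Feasibility provides the first cell.

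First drive $x_n$ linearly to the last coordinate of $p_Q$. This is possible because $f_n$ is invertible in $u$. Do it in time at most $1$, and so quickly that the other coordinates move by at most $\eta$. The relaxed constraints hold during this transfer, and afterwards $|x-p_Q|\le3\eta$.

Now reset the clock. Simulate the chosen controller from $p_Q$ under the actual disturbance, and follow the resulting guide $\hat x$ by Lemma 1. The error is always at most $\delta$, and is at most $\eta$ for $t\ge\tau_0$.

If $V(Q)\le\tau_0+1$, follow this guide forever. The output settles by time $\tau_0+2$.

Otherwise, for $t\in[\tau_0,\tau_0+1]$, the continuation of the guide's controller shows that

$$V(\hat x(t))\le V(Q)+1-t<V(Q).$$

Let $Q^*$ have the least value among the cells met by the guide in this interval. All these cells are counted in $R(Q)$, and none is counted in $R(Q^*)$. By Step 1, $R(Q^*)\le R(Q)-\omega_0$.

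Hence there is a first time in the interval at which the guide meets a cell of rank at most $R(Q)-\omega_0$. Start the next stage then, with that cell. This rule is causal.

There are at most $1+\omega_0^{-1}\sum_Q\omega(Q)$ stages, and each contributes at most $\tau_0+3$ to the deadline. With (2), this proves the following.

**Theorem 1.** Under Assumptions 1 and 2, every feasible problem satisfies, for $0<\delta\le1/2$,

$$T(\delta)\le\frac{C(n,L)}{\delta^{n-2}}\left(1+P'(0)\ln\frac1\delta+\frac{P(0)}\delta\right).$$

Thus $T(\delta)=O(\delta^{-(n-1)})$ always. Moreover, $T(\delta)=O(\mathcal T_n(\delta))$ if $D_i\le\delta^{1/(n-2)}$ for all $i\le n-2$, or if two of these $D_i$ vanish. For $n=2$ there is no condition.

**Remark 2.** For linear plants, $T(\delta)=O(1/\delta)$ for all disturbance bounds in Assumption 2. Run one feasible guide from $x(0)$ and another from a state reached after the deadline, both under the actual disturbance. Their convex combinations are again admissible guides. Increase the weight of the second by $\eta$ every $\tau_0$ time units until it equals $1$, and apply Lemma 1.

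## 4. Limits of the Feasibility Check

We now construct feasible problems that attain $\mathcal T_n(\delta)$. Thus even an exact feasibility check cannot come with a better deadline.

A *core* is a smooth vector field $G$ on $\mathbb R^m$, with bounded first derivatives, such that $G_i(\xi)-\xi_{i+1}$ depends only on $\bar\xi_i$ for $i<m$. An *$\varepsilon$-solution* is an absolutely continuous curve on $[0,\infty)$ with $|\dot\xi-G(\xi)|\le\varepsilon$ almost everywhere. An initial point is *$(\varepsilon,T)$-slow* if:

- (a) for some $\varepsilon'>0$ and $T'<\infty$, every $\varepsilon'$-solution from it satisfies $|\xi|\le0.9$ always and $|\xi_1|\le0.05$ after $T'$;
- (b) every $\varepsilon$-solution from it has $|\xi_1(t)|\ge0.4$ at some $t\ge T$.

**Step 1: From cores to plants.** Let $n=m+1$ and $\delta\le1/4$. Consider

$$\dot{\bar x}_m=G(\bar x_m)+\mathbf e_m(x_n+d_m),\qquad \dot x_n=u+d_n,\qquad x(0)=(\xi^0,0), \tag{3}$$

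with the data

$$
\begin{gathered}
y_d=0,\qquad\mu=0.1,\qquad k_1=\dots=k_{n-1}=1,\\
D_1=\dots=D_{n-2}=0,\qquad D_{n-1}\le k_n\le\min(1,D_{n-1}+\delta).
\end{gathered} \tag{4}
$$

**Lemma 3.** If $\xi^0$ is $(3\delta,T)$-slow, this problem is feasible and $T(\delta)\ge T$.

*Proof.* Let $h>0$ be small, and extend all signals by zero to negative times.

For feasibility, choose $u$ so that $x_n(t)=-h^{-1}\int_{t-h}^td_m$. Then $|x_n|\le k_n$, and $r(t)=\int_0^t(x_n+d_m)$ satisfies $|r|\le h$. The curve $\bar x_m-r\mathbf e_m$ is an $O(h)$-solution, so (a) gives feasibility.

Now take any controller with margin $\delta$. Let $s(t)$ be the projection of $x_n(t)$ onto $[-D_m,D_m]$, so that $|x_n-s|\le2\delta$. By causality, a disturbance with $d_m(t)=-s(t-h)$ and $d_n=0$ can be built successively on intervals of length $h$. The curve $\xi=\bar x_m-\mathbf e_m\int_{t-h}^ts$ satisfies

$$\dot\xi=G(\bar x_m)+\mathbf e_m(x_n-s).$$

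For small $h$ it is a $3\delta$-solution. By (b), $|y(t)|\ge0.4-h>\mu+\delta$ at some $t\ge T$. ∎

**Step 2: Orders two and three.** For $m=1$, take $G(\xi)=-2\varepsilon\tanh(100\xi)$. Every $\varepsilon$-solution has speed at most $3\varepsilon$, and moves inward at speed at least $\varepsilon/2$ where $|\xi|\ge0.05$. Hence $1/2$ is $(\varepsilon,1/(30\varepsilon))$-slow.

For $m=2$, we build a spiral with about $1/\varepsilon$ turns, each lasting about $\ln(1/\varepsilon)$. Fix a large absolute constant $K$, and then let $\varepsilon$ be small. Put

$$\rho=K\varepsilon,\qquad\nu=K^3\varepsilon,\qquad g=\sqrt{\nu^2+\xi_2^2},\qquad E=\tfrac12\xi_1^2+g,\qquad\xi^0=(0.7,0).$$

Let $\theta$ be the clockwise polar angle, continued along solutions from $\theta=0$. Set

$$\Theta=\frac{E-E(\xi^0)}\rho+\theta,\qquad\varphi=\chi(E)\sin\Theta+1-\chi(E),$$

where $\chi$ increases smoothly from $0$ on $E\le0.15$ to $1$ on $E\ge0.2$. The function $\varphi$ is single-valued and smooth. Define

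$$G_1=\xi_2,\qquad G_2=-\xi_1g-K\rho\,\frac{\xi_2}{g}\,\varphi,$$

and cut off $G_2$ outside $[-1,1]^2$. Its first derivatives are bounded independently of $\varepsilon$.

On the annulus $0.1\le E\le0.3$ we have $\|\xi\|\ge1/20$ and $|\xi|<0.8$. There, every $\varepsilon$-solution satisfies

$$\|\xi\|^2\dot\theta=\xi_2^2+\xi_1^2g+O(\nu/K),\qquad \dot\Theta=-K(\xi_2/g)^2\varphi+\dot\theta+O(1/K).$$

Since $\xi_2^2+\xi_1^2g$ is comparable to $g$ on the annulus, for large $K$ we obtain

$$C^{-1}(\nu+|\sin\theta|)\le\dot\theta\le C(\nu+|\sin\theta|), \tag{5}$$

with $C$ independent of $K$.

A passage through $|\sin\theta|\le20\nu$ lasts $O(1)$. Since $\varphi\ge0$ for $\Theta\in[0,1]$, a solution entering with $\Theta\le1/2$ keeps $\Theta\le1/2+O(\nu+1/K)\le3/4$ during the passage. Between passages, $(\xi_2/g)^2\ge1/2$, so $\dot\Theta\le-1$ whenever $\Theta\in[1/2,1]$. These intervening intervals last more than $1$.

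By induction, $\Theta\le3/4$ while the solution is in the annulus. Symmetrically, $\Theta\ge-3/4$ until $E$ first reaches $0.2$.

Thus $|E-E(\xi^0)+\rho\theta|\le\rho$ until that time, where $E(\xi^0)=0.245+\nu$. In particular, the solution reaches $\theta=\pi\lfloor0.01/\rho\rfloor$ with $E>0.2$, and there $|\xi_1|\ge0.4$. By (5), each half-turn takes at least $C^{-1}\ln(1/\nu)$. This proves (b) with $T$ of order $\varepsilon^{-1}\ln(1/\varepsilon)$.

The bound $\Theta\le3/4$ also forces the exact solution to reach $E=0.1$. From then on, $\dot E=-K\rho(\xi_2/g)^2$, and LaSalle's principle gives convergence to the origin. The linearization there is Hurwitz, so (a) holds for small $\varepsilon'$.

**Step 3: Realizing return maps.** Let $m\ge3$ and $q=m-1$. In $\mathbb R^q$, put

$$o_0=\mathbf e_1/50,\qquad o_1=\mathbf e_1/2,\qquad r_0=1/(1000m),$$

and let $U$ be the closed Euclidean $r_0$-neighborhood of the segment $[o_0,o_1]$.

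An *$\varepsilon$-orbit* of a map $\psi$ is a sequence with $\|z^{j+1}-\psi(z^j)\|\le\varepsilon$. A point is *$(\varepsilon,N)$-slow for $\psi$* if every $\varepsilon$-orbit from it stays in $U$, lies in $B(o_1,r_0)$ at step $N$, and lies in $B(o_0,r_0)$ from some common step onward.

**Lemma 4.** There is an absolute $C_1$ such that, with $\kappa=C_1^{-m}$, the following holds. Let $\psi=\mathrm{id}+a$, where $a$ is smooth, supported in $U$ and $\kappa$-Lipschitz. Then there is a core $G$, linear outside a compact set, with $G(0)=0$ and partial derivatives bounded by $2$, having this property: whenever $\psi$ has an $(\varepsilon,N)$-slow point with $\varepsilon\le r_0$, the core has a $(\kappa\varepsilon,N)$-slow point.

*Proof.* We take $G=A\xi+\mathbf e_m\phi$, where, with $\xi_{m+1}=0$,

$$(A\xi)_i=\begin{cases}\xi_{i+1},&i\text{ odd},\\ \xi_{i+1}-\big(\frac{i}{2m}\big)^2\xi_{i-1},&i\text{ even}.\end{cases}$$

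*The linear part.* Put $F_0=1$, $F_i=sF_{i-1}$ for odd $i$, and $F_i=sF_{i-1}+(\frac i{2m})^2F_{i-2}$ for even $i$. The eigenvalues of $A$ are the roots $\lambda$ of $F_m$. They are $\pm\mathrm ij/m$ for $1\le j\le m/2$, together with $0$ if $m$ is odd. The eigenvector $(F_0(\lambda),\dots,F_{m-1}(\lambda))$ has first entry $1$ and all entries of modulus at most $1$.

The dual row vector consists of the coefficients of $F_m(s)/((s-\lambda)F_m'(\lambda))$ in the basis $F_0,\dots,F_{m-1}$. Multiplication by a factor $s-\lambda'$ at most doubles the sum of the moduli of such coefficients. The spacing of the roots gives

$$(2e)^{-m}\le\frac{(m-1)!}{(2m)^{m-1}}\le|F_m'(\lambda)|\le1.$$

Taking real and imaginary parts of the eigenvectors gives coordinates $\xi=Sw$, with $|S_{ij}|\le1$ and $\|S^{-1}\|\le C^m$, in which

$$\dot w=\Omega w+b\phi.$$

Here $\Omega$ is skew-symmetric and rotates the $j$th coordinate plane at speed $j/m$. Its flow has period $\Pi=2\pi m$. Also $S_{11}=1$ and $|Se^{t\Omega}\mathbf e_1|\le1$. Each modal component of $b$ has length between $1$ and $C^m$. Orthogonality of the frequencies therefore gives $\int_0^\Pi\beta\beta^Tdt\ge I$ for $\beta(t)=e^{-t\Omega}b$.

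*The nonlinearity.* We steer all initial points at once with the controllability Gramian (compare [13]). Choose a smooth cutoff $\chi$, supported in $(0,\Pi)$ with $|\chi'|\le C^m$, such that $\mathcal M=\int_0^\Pi\chi\beta\beta^Tdt\ge I/2$. Identify $\mathbb R^q$ with $\{w_2=0\}$, and put

$$\Gamma(t)=\Big(\int_0^t\chi\beta\beta^Tds\Big)\mathcal M^{-1},\qquad W(t,z)=e^{t\Omega}\big(z+\Gamma(t)a(z)\big).$$

Then $W(0,z)=z$, $W(\Pi,z)=\psi(z)$, and

$$\partial_tW=\Omega W+b\,\chi(t)\beta(t)^T\mathcal M^{-1}a(z).$$

The map $(t,z)\mapsto e^{t\Omega}z$, with $z_1>0$ and $t$ modulo $\Pi$, gives polar coordinates on $\{(w_1,w_2)\ne0\}$. In these coordinates, $W$ lifts to a map of $\mathbb R\times\mathbb R^q$ that equals the identity for $z\notin U$. Since $z_1\ge1/100$ on $U$ and $\|a\|\le\kappa r_0$, this map is within $C^m\kappa$ of the identity in $C^1$. For large $C_1$ it is a diffeomorphism. It preserves the hyperplanes $t=0$ and $t=\Pi$, and hence the slab between them. Consequently

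$$\phi(W(t,z))=\chi(t)\beta(t)^T\mathcal M^{-1}a(z),\qquad 0<t<\Pi,\quad z_1>0,$$

extended by zero, defines a smooth compactly supported function. Its $C^1$ norm is at most $C^m\kappa$ in either coordinate system. This gives the derivative bound, and the return map is exactly $\psi$.

*Perturbations.* Consider a $\kappa\varepsilon$-solution starting at $z\in U$. For large $C_1$, the Lipschitz constant of $b\phi$ is at most $1/\Pi$. Since $\Omega$ is skew-symmetric, Gronwall's inequality keeps the solution within $C^m\kappa\varepsilon$ of the exact one for time $2\Pi$. During this time it stays within $r_0$ of $e^{t\Omega}z$, and its angular speed in the first plane is within a factor $2$ of $1/m$.

It therefore completes a turn in a time between $\Pi/2$ and $2\Pi$, at distance at most $C^m\kappa\varepsilon\le\varepsilon$ from $\psi(z)$. So successive returns form an $\varepsilon$-orbit. Finally, if $z\in B(\vartheta\mathbf e_1,r_0)$, then $|\xi|\le\vartheta+0.002$ during the turn, and $\xi_1\ge\vartheta-0.002$ at its start. Conditions (a) and (b) follow. ∎

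**Step 4: A return map that visits a whole grid.** Let $J\ge1$ be an integer and $\rho=r_0/(4mJ)$. Take a path running straight from $o_0$ to $o_1$, and then along grid edges through every point of $o_1+\rho\{0,\dots,J\}^q$ exactly once. Round its corners by quarter circles of radius $\rho/2$, and parametrize it by arclength as $\gamma$.

Disjoint grid edges are at least $\rho$ apart, rounding moves points by less than $\rho/4$, and only finitely many local shapes occur. Hence, for an absolute $c_0\in(0,1)$,

$$\|\gamma(s)-\gamma(s')\|\ge c_0\min(|s-s'|,\rho),\qquad \|\gamma'(s)-\gamma'(s')\|\le\frac2\rho\min(|s-s'|,\rho). \tag{6}$$

Let $\alpha$ be a small absolute multiple of $\kappa$. For $j\ge0$, up to the end of the curve, put

$$p_j=\gamma(\rho+j\alpha\rho),\qquad v_j=\gamma(\rho+(j-1)\alpha\rho)-p_j,\qquad r=c_0\alpha\rho/4.$$

Let $B_j=B(p_j,r)$ for $j\ge1$, and $B_0=B(o_0,\rho+r)$. By (6) and the straightness of the first segment, for $i\ne j$,

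$$\operatorname{dist}(B_i,B_j)\ge\tfrac12\|p_i-p_j\|,\qquad\|v_i-v_j\|\le\frac{2\alpha}{c_0}\|p_i-p_j\|.$$

Define $a(z)=v_j-\alpha(z-p_j)$ on $B_j$, and $a=0$ outside the $r_0/2$-neighborhood of $[o_0,o_1]$. The last two inequalities and $\|a\|\le2\alpha\rho$ show that $a$ is $C\alpha$-Lipschitz on this set. Kirszbraun's theorem extends it to $\mathbb R^q$ with the same constant. Mollify it, changing its values by at most $\alpha r/2$ and keeping its support in $U$.

Before mollification, $\mathrm{id}+a$ maps $B_j$ onto $B(p_{j-1},(1-\alpha)r)$ for $j\ge1$, and contracts $B_0$ about $o_0$ by the factor $1-\alpha$. After mollification, every $(\alpha r/2)$-orbit from the last $p_j$ therefore visits all the balls in order and then stays in $B_0$. Its first $J^q$ steps lie in $B(o_1,r_0)$.

Since $\alpha r/2\ge C^{-m}/J$, Lemma 4 gives an absolute $C_2$ and a core with

$$\text{a }\big(C_2^{-m}/J,\ J^{m-1}\big)\text{-slow point}. \tag{7}$$

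Take $J=\lfloor C_2^{-m}/(3\delta)\rfloor$ here and $\varepsilon=3\delta$ in Step 2. Lemma 3 yields the following.

**Theorem 2.** There is an absolute $L_0$ with the following property. For every $n\ge2$ and all sufficiently small $\delta$, there are a unit-gain plant satisfying Assumption 1 with $L=L_0$ and an initial state such that, for all data (4), the problem is feasible and

$$T(\delta)\ge c_n\,\mathcal T_n(\delta),$$

where $c_n>0$ depends only on $n$.

**Remark 3.** The data (4) include undisturbed plants with $k_n=\delta$. They also include plants with all $k_i=1$ and $D_{n-1}=1-\delta$. In both cases the feasible controller satisfies the constraints strictly. The lower bound uses only the constraint on $x_n$.

## 5. Further Illustration

In this section, two examples show that long transients persist when the plant is fixed, and when the margin is fixed.

***Example 1: One smooth plant.*** The plants of Theorem 2 depend on $\delta$. We now let $q=n-2\ge3$ and store a counter in the digits of the initial state. The geometric coding of stacks follows Moore [8], and the erasure of flags follows Bennett [14]. Constants in this example may depend on $n$ and on the integer $N$ below.

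*The counter.* For large $N$, choose distinct primes $N_1,\dots,N_{q-1}\in[N,2N]$. The machine has $q$ stacks. Stack $i<q$ is a register holding $\ell$ digits in base $N_i$, with the least significant digit on top. Stack $q$ is auxiliary. The finite control records the current sweep, one binary flag per register, and a mode $\mathrm{out}_c$ or $\mathrm{back}_c$, where $c\in\{0,1\}$ is a carry.

A sweep of register $i$ is either a *test* or an *increment*. It starts in $\mathrm{out}_1$ and obeys the following rules, in which $c'=1$ exactly when $c=1$ and $a=N_i-1$.

1. In $\mathrm{out}_c$ with top register digit $a$, pop it, push $(a,c)$ on stack $q$, and enter $\mathrm{out}_{c'}$.
2. In $\mathrm{out}_c$ with the register empty, enter $\mathrm{back}_c$. In a test, also add $c$ to flag $i$ modulo $2$.
3. In $\mathrm{back}_{c'}$ with $(a,c)$ on top of stack $q$, pop it and enter $\mathrm{back}_c$. Push $a$ on the register in a test, and $a+c \bmod N_i$ in an increment.
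4. In $\mathrm{back}_1$ with stack $q$ empty, start the next sweep.

A test flips flag $i$ exactly when register $i$ holds $N_i^\ell-1$. A *round* first tests all registers, and halts if all flags are then $1$. Otherwise it tests them again, which clears the flags, and increments them all.

Start with all digits and flags zero. By the Chinese remainder theorem, the machine halts in round $\prod_iN_i^\ell$. Thus it runs for at least $N^{\ell(q-1)}$ steps, with $O(\ell)$ steps per round. Its rules do not depend on $\ell$.

The preceding instruction can always be recovered. In an out mode it is determined by the control state and the top of stack $q$. In a back mode it is determined by the control state and the top of the current register.

*Coding.* Number the symbols of each stack within $1,\dots,4N$. Let $M=8N+3$ and $\iota_a(s)=(2a+1+s)/M$. Represent a stack $a_1\cdots a_j$, top first, by

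$$\iota_{a_1}\circ\dots\circ\iota_{a_j}\circ\iota_0(s),$$

where $s\in[0,1]$ is called its offset. Give the control states disjoint scaled copies of $[0,1]^q$ inside $B(0,1)$.

Push and pop act by $\iota_a$ and $\iota_a^{-1}$, and preserve offsets. In rules 2 and 4, also replace the offset $s$ of the empty stack by $s/2+1/4$. Each instruction is now an affine map between closed boxes, with positive diagonal linear part. The source boxes, including the halting box, are disjoint. The target boxes are disjoint because the preceding instruction can be recovered.

Start with all offsets equal to $1/2$. A perturbation of size $\varepsilon$ changes an offset by at most $CM^\ell\varepsilon$, and its distance from $1/2$ is halved at least once per round. This distance therefore stays below $C\ell M^\ell\varepsilon$. Hence the perturbed computation is correct whenever $\varepsilon\le1/(C\ell M^\ell)$.

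*A smooth map.* There is a diffeomorphism $\Psi_0$, isotopic to the identity with support in $B(0,20)$, that acts on each source box by its instruction followed by translation by $10\mathbf e_1$, and translates the halting box by $-15\mathbf e_1$. To obtain it, shrink the boxes, move them without collisions, expand them onto their targets, and extend the isotopy by cutoffs.

For large $H$, take a smooth vector field supported in the tube of radius $40$ about $[-H\mathbf e_1,0]$, with $C^1$ norm bounded independently of $H$. Let it equal $-10\mathbf e_1$ on the cylinder of radius $20$ over $-H+1\le z_1\le20$. Let its flow carry this cylinder, with $z_1$ decreasing, to a hyperbolic sink at $-H\mathbf e_1$. Denote its time-one map by $\Phi$. Then $\Psi=\Phi\circ\Psi_0$ executes the instructions and sends halted states to the sink.

We next realize $\Psi$ as an iterate of a map close to the identity, by a device going back to [15]. Subdividing the two isotopies gives $\Psi=\psi_Z\circ\dots\circ\psi_1$, with each $\psi_j-\mathrm{id}$ supported in the tube and $(\kappa/3)$-Lipschitz. The number $Z$ can be taken large and independent of $H$.

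Scale the tube so that its axis runs from $o_0+r_0\mathbf e_2/4$ to $o_1+r_0\mathbf e_2/4$. For large $H$, its $Z$ rotations by multiples of $2\pi/Z$ in the $(\mathbf e_2,\mathbf e_3)$-plane are disjoint. Let $\psi$ act by the copy of $\psi_j$ on the $j$th rotated tube, and then rotate by $2\pi\zeta(z)/Z$. Here $\zeta$ is a fixed cutoff supported in $U$ and equal to $1$ within $r_0/2$ of $[o_0,o_1]$.

For large $Z$, the map $\psi-\mathrm{id}$ is $\kappa$-Lipschitz, and $\psi^Z$ is the copy of $\Psi$ on the first tube. Sampling an $\varepsilon$-orbit of $\psi$ every $Z$ steps gives a $C\varepsilon$-orbit of $\Psi$. It performs the computation near $o_1$ and is then trapped near $o_0$. Thus, for every $\ell$, this one map has a point that is

$$\big(1/(C\ell M^\ell),\ ZN^{\ell(q-1)}\big)\text{-slow}.$$

Apply Lemmas 4 and 3 with the largest $\ell$ allowed by $\delta$. Since $\ln N/\ln M\to1$, we obtain the following.

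**Theorem 3.** For $n\ge5$ and $\epsilon>0$, there is one $C^\infty$ plant (3), satisfying Assumption 1 with $L=2$, with the following property. For every sufficiently small $\delta$, some initial state makes the problem with data (4) feasible and gives

$$T(\delta)\ge\delta^{-(n-3-\epsilon)}.$$

With $k_n=D_{n-1}=1$, only the initial state depends on $\delta$.

***Example 2: Growing order at a fixed margin.*** Take the core of (7) and append an attenuating chain:

$$\dot{\bar x}_m=G(\bar x_m)+\mathbf e_mx_{m+1},\qquad \dot x_i=-2x_i+x_{i+1}\quad(m<i\le n).$$

Start the core at its slow point and the chain at zero. Let all $k_i=1$, $y_d=0$ and $\mu=0.1$. The input $u=0$ proves feasibility.

Any input that keeps $|x_n|\le2^{n/4}$ gives $|x_{m+1}|\le2^{n/4-(n-m-1)}$. Choose $J=\lfloor2^{n/4}\rfloor$ and the largest $m$ with $(2C_2)^m\le2^{n/2-1}$. Then $\bar x_m$ is a $(C_2^{-m}/J)$-solution, and $m$ is proportional to $n$. Hence $|y|\ge0.4$ at some time $t\ge J^{m-1}\ge2^{cn^2}$.

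Conversely, consider any feasible undisturbed problem with unit gains. Let $\hat x$ be a feasible trajectory with integer deadline $T$. Partition $[-1,1]^n$ into cells of side at most $\delta(nL)^{-Cn}$, with $C$ as in Lemma 2. From $\hat x(j)$, choose the last integer $j'\le T$ for which $\hat x(j')$ lies in the same cell. Lemma 2 steers onto $\hat x(j'+\cdot)$ in one time unit, within margin $\delta$. Repeat until the guide has passed its deadline. No cell is used twice, so $T(\delta)\le((nL)^{Cn}/\delta)^n$.

**Theorem 4.** Consider all feasible undisturbed problems with unit gains that satisfy Assumptions 1 and 2 with $L=2$. There are absolute $c,C>0$ such that, for large $n$,

$$2^{cn^2}\le\sup T(1/4)\le2^{Cn^2\ln n}.$$

The lower bound persists if all state constraints are enlarged by the factor $2^{n/4}$.

## 6. Conclusion

This paper determines the worst-case deadline of feasible set-point tracking for known state constrained pure-feedback systems with small disturbances in the first $n-2$ channels. Its order is $\delta^{-1}$, $\delta^{-1}\ln(1/\delta)$ or $\delta^{-(n-2)}$, according as $n=2$, $n=3$ or $n\ge4$. No choice of performance function, barrier function or adaptation law can improve these orders.

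Three questions are not settled here. For large disturbances in the first $n-2$ channels, the bounds leave the worst-case exponent between $n-2$ and $n-1$. For fixed smooth plants with $n\ge5$ and these channels undisturbed, they leave it between $n-3$ and $n-2$. For unknown plants, only the lower bounds are established.
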